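\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\begin{frontmatter}

\title{A sorting approach to segmented isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Bucarey, Labb\'e, Morales and Pineda that the least-squares monotone fit with at most $K$ steps to $I$ data points can be computed in $\mathcal{O}(KI^3)$ time. We sort the candidate steps by their averages and relax each of them once, in that order. The order alone enforces monotonicity, so the proof needs no resource labels, no dominance rule and no theory of isotonic regression. The running time drops to $\mathcal{O}(I^2(K+\log I))$. The same argument covers a minimum step length, as well as absolute and quantile errors.
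\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the least-squares approximation of $I$ data points by a non-increasing step function with at most $K$ steps. Curves of this form serve as bids in electricity markets. With that application in mind, Bucarey, Labb\'e, Morales and Pineda \cite[Proposition~2]{BLMP} proved that an optimal curve can be found in $\mathcal{O}(KI^3)$ time, as a constrained shortest path in a graph whose arcs are the candidate steps.

The only obstacle is monotonicity: the cheapest fit to the first few points may end too low to be continued by a given step. We remove this obstacle by treating the candidate steps \emph{from top to bottom} instead of from left to right. When the turn of a step comes, every partial fit built so far lies at or above it, so only the cheapest needs to be remembered.

Three lines of earlier work bear on this argument.
\begin{description}
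\item[\textbf{Constrained dynamic programming}.] Without monotonicity, the problem is solved by the recursion of Fisher \cite{Fisher}. To impose it, the authors of \cite{BLMP} label each partial path with its cost, its number of arcs and its last value. They test each extension against the label, discard dominated labels and count the survivors. Hocking et al.\ \cite{HRFB} store instead a piecewise-defined function of the last value. In our recursion, the last value is neither a state variable nor tested. Hardwick and Stout \cite[Section~2.1]{HS} state a recursion that keeps one partial solution per state and tests monotonicity against it, but they do not prove there that the other partial solutions can be dropped.

\item[\textbf{Reduced isotonic regression}.] The problem had been studied earlier under this name. Haiminen, Gionis and Laasonen \cite{HGL} showed that an optimal fit can be obtained by merging the $M$ pieces of the ordinary isotonic regression; see also Gao, Han and Zhang \cite{GHZ}. This gives time $\mathcal{O}(I+KM^2)$, improved to $\mathcal{O}(I+KM)$ in \cite{HS}. For plain least squares, these bounds are better than ours. However, they rest on the pool-adjacent-violators algorithm and on a structural theorem relating two regression problems, which fails for absolute errors \cite{HS} and under a minimum step length. Our proof uses neither.

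\item[\textbf{Monotone paths}.] Scanning edges in sorted order is a classical device. It is the standard way to prove the theorem of Graham and Kleitman on increasing trails \cite{GK}, it solves a textbook exercise on monotonic shortest paths \cite[Section~4.4]{SW}, and it drives the Connection Scan Algorithm for timetables \cite{DPSW}. Our contribution is to apply it to segmented regression, which, as far as we know, has not been done before.
\end{description}
From \cite{BLMP} we keep the graph and the observation that optimal step values are block averages, which also appears in \cite{GHZ}. Everything we use is proved below.

Section~\ref{PF} states the problem, and Section~\ref{SP} contains the whole proof of the theorem. Section~\ref{EX} treats variants and an optional speed-up. Section~\ref{NE} works through a small example, and Section~\ref{Conc} concludes.

\section{Problem definition}\label{PF}

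The data are points $(\hat p_i,\hat x_i)$, $1\le i\le I$, with $\hat p_1<\dots<\hat p_I$, and a dummy endpoint $\hat p_{I+1}>\hat p_I$. Step values are taken from $U=\mathbb{R}$ or, if they must be non-negative, from $U=[0,\infty)$. Let $\mathcal{F}$ consist of the non-increasing step functions $f:[\hat p_1,\hat p_{I+1})\to U$ with at most $K$ steps. The problem is
\begin{equation*}
\text{(LSP)}\qquad \min_{f\in\mathcal{F}}\ \sum_{i=1}^{I}\bigl(\hat x_i-f(\hat p_i)\bigr)^2 .
\end{equation*}
The vector of fitted values $y_i=f(\hat p_i)$ belongs to
\[
Y=\{y\in U^I:\ y_1\ge\dots\ge y_I,\ y\text{ has at most $K$ distinct entries}\},
\]
and each $y\in Y$ comes from the function equal to $y_i$ on $[\hat p_i,\hat p_{i+1})$. Thus LSP asks for a point of $Y$ nearest to $\hat x$. One exists, because $Y$ is non-empty and closed (it is a finite union of polyhedra). We may assume $1\le K\le I$. Running times count arithmetic operations and comparisons.

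\section{Sorted shortest-path algorithm}\label{SP}

\subsection{Problem reformulation}

Let $G$ be the directed graph with vertices $1,\dots,I+1$ and an arc $(i,j)$ for all $i<j$. This arc stands for the block of indices $i,\dots,j-1$. Giving the block the value $u$ incurs the error
\[
q_{ij}(u)=\sum_{i\le h<j}(\hat x_h-u)^2 .
\]
The \emph{level} $a_{ij}$ of the arc is the minimizer of this parabola over $U$, that is, the point of $U$ nearest to the block average. Its \emph{cost} is $c_{ij}=q_{ij}(a_{ij})$.

List the arcs by non-increasing level, breaking ties arbitrarily. A \emph{chain to $j$} is a path from $1$ to $j$ that traverses its arcs in the order of the list. Given a chain to $I+1$ with at most $K$ arcs, assign to each of its blocks the level of that block. The result is a vector in $Y$ whose error is the cost of the chain.

\begin{lemma}\label{lem}
Every optimal $y\in Y$ arises in this way. Hence a cheapest chain to $I+1$ with at most $K$ arcs solves LSP.
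\end{lemma}

\begin{proof}
Split $y$ into its maximal constant blocks, of which there are at most $K$. Their values decrease strictly. If the value of a block differed from its level, moving it slightly towards that level would keep $y$ in $Y$ and reduce the error. So the values are the levels, and since they decrease strictly, the blocks occur in the order of the list.
\end{proof}

\subsection{Dynamic programming in one pass}

\begin{algorithm}[H]
\caption{Sorted scan for LSP}\label{alg}
\begin{algorithmic}[1]
\STATE For $0\le k\le K$, set $D(k,1)=0$ and $D(k,j)=\infty$ for all $j>1$.
\FOR{each arc $(i,j)$, in the order of the list,}
\STATE $D(k,j)\leftarrow\min\{D(k,j),\ D(k-1,i)+c_{ij}\}$ for $k=1,\dots,K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{main}
An optimal solution to LSP can be computed, as a cheapest chain in $G$, in $\mathcal{O}(I^2(K+\log I))$ time, and in particular in $\mathcal{O}(KI^3)$ time.
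\end{thm}

\begin{proof}
We claim that $D(k,j)$ is the least cost of a chain to $j$ with at most $k$ arcs, all of them already scanned. At the start only the empty chain qualifies, so the claim holds. A chain that becomes available when $(i,j)$ is scanned must end with $(i,j)$, since its other arcs come earlier in the list. The new chains are therefore exactly the old chains to $i$ followed by $(i,j)$, and line~3 preserves the claim. By Lemma~\ref{lem}, the final value of $D(K,I+1)$ is the optimal error.

To obtain the chain itself, keep with each finite entry a chain attaining it, as a linked list. An improvement in line~3 creates one new cell, which holds $(i,j)$ and points to the list then kept with $D(k-1,i)$. Existing cells are never altered.

Each level and cost takes constant time to compute from the prefix sums of $\hat x_h$ and $\hat x_h^2$. Sorting the $\mathcal{O}(I^2)$ arcs takes $\mathcal{O}(I^2\log I)$ time, and scanning them takes $\mathcal{O}(KI^2)$.
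\end{proof}

The path problem of \cite[Corollary~1]{BLMP}, which asks for strictly decreasing levels, is solved at the same time. Every such path is a chain, and merging consecutive arcs of equal level turns a chain into such a path of the same cost.

\section{Extensions and acceleration}\label{EX}

Nothing in this section is needed for Theorem~\ref{main}. We first check that its proof covers the variants discussed in \cite{BLMP}.

\subsection{Steps of a minimum length}

Suppose that $f$ must have $m\le K$ steps $[p_k,p_{k+1})$, with $p_1=\hat p_1$ and $p_{m+1}=\hat p_{I+1}$, each of length at least $\delta$, where $0<\delta\le\hat p_{I+1}-\hat p_1$. The algorithm of \cite{BLMP} takes the breakpoints among the $\hat p_i$. This is now a real restriction: for $\hat p=(0,1,3,4)$, $\hat x=(1,1,0)$ and $K=\delta=2$, an exact fit needs a breakpoint at $2$. We treat both versions.

\begin{prop}\label{length}
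LSP with a minimum step length can be solved in time
\begin{enumerate}
\item[(a)] $\mathcal{O}(I^2(K+\log I))$ if the breakpoints must be among the $\hat p_i$;
\item[(b)] $\mathcal{O}(KI^2(K+\log I))$ if they may be any real numbers.
\end{enumerate}
Both bounds are in $\mathcal{O}(KI^3)$.
\end{prop}

\begin{proof}
The fitted vectors form a finite union of polyhedra, one for each feasible distribution of the data among the steps, so an optimal $f$ exists. Absorb each step without data into its left neighbor, and merge neighbors of equal value. This only lengthens steps. The perturbation in Lemma~\ref{lem} moves no breakpoint, so the values of $f$ are again the levels of its blocks, in strictly decreasing order. For (a), it thus suffices to scan the arcs with $\hat p_j-\hat p_i\ge\delta$.

For (b), let $s_k$ be the first data abscissa in step $k$. For $k=m,\dots,2$ in turn, replace $p_k$ by $\min\{s_k,\,p_{k+1}-\delta\}$. The new $p_k$ lies between the old one and $s_k$, so no data point changes step, and all lengths remain at least $\delta$. Now every breakpoint belongs to
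\[
V=\{\hat p_i-r\delta:\ 1\le i\le I+1,\ r=0,\dots,K-1\}\cap[\hat p_1,\hat p_{I+1}],
\]
and every step $[p,p')$ has $p\in\{\hat p_1,\dots,\hat p_I,\,p'-\delta\}$. Take $V$ as the vertex set. Take as arcs the pairs $(p,p')$ of this form for which $[p,p')$ contains data and has length at least $\delta$, each with the level and cost of its data. Every chain from $\hat p_1$ to $\hat p_{I+1}$ with at most $K$ arcs is a feasible fit, and $f$ is one of them. There are $\mathcal{O}(KI^2)$ arcs, and the endpoints and data of each are located by binary search, so sorting and scanning take the stated time.
\end{proof}

\subsection{Absolute and quantile errors}

\begin{prop}
Theorem~\ref{main} and Proposition~\ref{length} remain true if each squared residual $r^2$ is replaced by $\max\{\tau r,(\tau-1)r\}$, where $0<\tau<1$. The case $\tau=1/2$ is that of absolute errors.
\end{prop}

\begin{proof}
Define the level as the smallest minimizer over $U$ of the block error, which is convex. The total error is continuous and tends to infinity with $\|y\|$, so the optimal vectors form a non-empty compact set. Choose one with the least sum of entries. If the value of one of its maximal blocks differed from the level, a slight move towards the level would either reduce the error, or preserve it and reduce the sum. So this optimal vector comes from a chain, which is all that the earlier proofs require.

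The level of a block of $n$ points is the point of $U$ nearest to its $\lceil\tau n\rceil$-th smallest entry. For each $i$, insert $\hat x_i,\hat x_{i+1},\dots$ into a balanced search tree that stores subtree sizes and sums. This gives all levels and costs in $\mathcal{O}(I^2\log I)$ time.
\end{proof}

\subsection{Reducing the graph by pooling}

For squared errors and no length constraint, the graph can be shrunk first by pooling adjacent violators \cite{Ayer}. Start with one pool per data point. While some pool has an average at most that of the next pool, merge the two. With a stack, this takes $\mathcal{O}(I)$ time and leaves $M$ pools with strictly decreasing averages. The following known result has a direct proof by the nearest-centroid argument of clustering.

\begin{prop}[Haiminen, Gionis and Laasonen \cite{HGL}]
LSP can be solved in $\mathcal{O}(I+KM^2)$ time.
\end{prop}

\begin{proof}
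We show by induction on the merges that some optimal $y$ is constant on every pool. Let two consecutive pools have averages $\alpha\le\beta$ and fitted values $u\ge v$. The error on a pool increases with the distance from its value to its average. If $\alpha\le(u+v)/2$, give the first pool the value $v$. Otherwise $\beta>(u+v)/2$, and we give the second pool the value $u$. Either way $y$ stays in $Y$, its error does not grow, and it becomes constant on the merged pool.

Keep only the $M+1$ vertices of $G$ that delimit the final pools. The maximal blocks of $y$ form a path through them whose cost is at most the error of $y$. Every path through them has non-increasing levels, because the pool averages decrease. So a cheapest path from $1$ to $I+1$ with at most $K$ arcs solves LSP. Algorithm~\ref{alg} finds it in $\mathcal{O}(KM^2)$ time if the arcs are listed by left endpoint, since every path respects that order.
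\end{proof}

Pooling is not valid under a length constraint. For $\hat p_i=i$, $\hat x=(4,1,2,0)$ and $K=\delta=2$, the two middle points are pooled, but the only optimal fit is $(5/2,5/2,1,1)$.

\section{Numerical example}\label{NE}

Let $\hat x=(3,0,4)$ and $K=2$. The scan runs through the following table from left to right.
\begin{center}
\begin{tabular}{lcccccc}
\hline
Arc & $(3,4)$ & $(1,2)$ & $(1,4)$ & $(2,4)$ & $(1,3)$ & $(2,3)$\\
\hline
Level & $4$ & $3$ & $7/3$ & $2$ & $3/2$ & $0$\\
Cost & $0$ & $0$ & $26/3$ & $8$ & $9/2$ & $0$\\
$D(2,4)$ afterwards & $\infty$ & $\infty$ & $26/3$ & $8$ & $8$ & $8$\\
\hline
\end{tabular}
\end{center}
The cheapest chain is $1\to2\to4$, which gives the fit $(3,2,2)$ with error $8$. The path $1\to3\to4$ costs only $9/2$, but it describes an increasing curve. It is never formed, because its second arc is scanned before its first.

\section{Conclusions}\label{Conc}

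The theorem of \cite{BLMP} follows from two facts: each step of an optimal fit sits at the level of its block, and a chain that uses the most recently scanned arc must end with it. Monotonicity thus costs one sort, after which the recursion is that of unconstrained segmentation. The argument improves the $\mathcal{O}(KI^3)$ bound and extends to minimum step lengths and quantile errors, where the reduction to ordinary isotonic regression is not available.

\end{document}
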